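\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Qs}{\mathcal{Q}^{\star}}

\title{A Short Proof That Boson-Sampling Generative Models\\
Can Be Monotonic, Universal and Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boson Sampling Born Machines are generative models whose training loss can be
estimated classically, although sampling from them is believed to require a
quantum device. Kurkin et al.\ showed that, with fixed classical
postprocessing, they can be arranged in a tower that grows strictly in
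expressivity, ends in an exactly universal model, and inherits the hardness of
boson sampling at every level of polynomial size. We give a short proof of this
result. The photon number never changes, each level only appends vacuum modes,
and one rule serves as the readout throughout: if a photon reaches an appended
mode, report the last such mode. Inclusion, universality and hardness then
follow by writing down one matrix each, and strictness follows by comparing
supports. A parameter count gives strictness for the same rule when the readout
must also be surjective, as is needed to train on arbitrary data. Both towers
are explicit, and they become universal with fewer than $n$ photons and
$2^n+\mathrm{poly}(n)$ modes for $n$-bit outputs.
\end{abstract}

\section{Introduction}

Some quantum generative models can be optimized on a classical computer, so
that quantum hardware is needed only for drawing samples. This approach was
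developed for instantaneous quantum polynomial-time circuits \cite{RAB}, which
become universal when hidden qubits are added \cite{IQP}, and it has since been
carried over to photonic models \cite{KCK,Gottlieb,GBBM,Rubio}. For the Boson
Sampling Born Machine (BSBM), universality requires extra modes and a readout
map that compresses detection patterns to $n$ bits. Compression may destroy the
sampling hardness \cite{AA} that motivates the model. The main result of
Kurkin, Chabaud, Kolarovszki, Bak\'o, Zimbor\'as and Dunjko \cite{KCK} is that
it need not: there is a tower of such models that is strictly monotonic,
universal and hard.

Their proof, the only one we know, has three stages. Theorem~2 of \cite{KCK}
lists six sufficient conditions. Lemma~3 builds a tower by repeatedly adding
photons, working modes and ``bleed'' modes, with a new readout at each level.
Corollary~3 obtains strictness by sending a bleed photon back into the circuit,
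analyzing the resulting mixture, and choosing each readout nonconstructively
through a convexity lemma. A second construction in \cite{KCK} is shorter, but
does not give nested levels.

We replace these stages by a single readout rule. Each appended mode is
labelled by one output string, and a photon detected there overrides whatever
happens in the original modes. Labelled strings can then be given any
distribution, while unlabelled strings can come only from the original modes.
The first fact gives universality and the second gives strictness. No photons
are added, no compatibility between readouts has to be checked, and no mixture
has to be analyzed.

Several ingredients are taken from \cite{KCK}: encoding a distribution in one
photon, padding with vacuum, parking spare photons, and reading out the rank of
a pattern. Parameter counting appears there too, as evidence of
non-universality. Spending one unit per output string is familiar from
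restricted Boltzmann machines \cite{FH,LB}. Our contribution is the override
rule at fixed photon number and the strictness arguments that it allows.

Section~\ref{sec:prelim} recalls the model and the required properties.
Section~\ref{sec:main} proves the result, extends it to surjective readouts,
and relates it to the six conditions and to training.
Section~\ref{sec:discussion} collects open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[a]=\{0,\dots,a-1\}$ and identify $\{0,1\}^n$ with $[2^n]$ by binary
expansion. The pushforward of a distribution $q$ by a map $f$ is $f_\#q$.

\subsection{Linear optics and boson sampling}

A boson sampler sends one photon into each of the first $k$ modes of an
interferometer $U\in\mathcal U(m)$. We record a collision-free outcome as its
set of occupied modes. The outcome space $\Omega_m^k$ thus consists of the
$k$-element subsets of $[m]$, and $\Omega_m^k\subseteq\Omega_{m+1}^k$. After
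postselection on the absence of collisions, the distribution is
\begin{equation}\label{eq:bs}
 q_{k,U}(S)=\frac{|\Per U_{S,[k]}|^2}{Z(U)},\qquad
 Z(U)=\sum_{T\in\Omega_m^k}|\Per U_{T,[k]}|^2,
\end{equation}
where $U_{S,[k]}$ has rows $S$ and columns $[k]$, and only unitaries with
$Z(U)>0$ are admitted.\footnote{The formulas in \cite{KCK} suppress the factor
$1/Z(U)$. All identities and inclusions between models below also hold without
it.} The \emph{dilute} regime is $m\gg k^2$.

\subsection{Extended BSBMs and towers}

\begin{definition}[Extended BSBM \cite{KCK}]
An extended BSBM (EBSBM) consists of numbers $k\le m$ and a readout
$f:\Omega_m^k\to[2^n]$ that does not depend on $U$. It represents the
distributions $f_\#q_{k,U}$ with $U\in\mathcal U(m)$. A \emph{tower} assigns to
each $n$ a sequence of EBSBMs in the dilute regime, called levels. Level $j$ has
$m_j$ modes, $k_j$ photons and readout $f_j$.
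\end{definition}

A tower is \emph{monotonic, universal and hard} (MUH) if it has the following
properties. These are the three properties of \cite{KCK}, with monotonicity
taken in its strict form and universality in its exact form.

\begin{enumerate}[label=P\arabic*.]
\item \textbf{Strict monotonicity.} The distributions represented at one level
form a proper subset of those represented at the next.
\item \textbf{Exact universality.} The last level represents every distribution
on $[2^n]$.
\item \textbf{Inherited hardness.} Given a boson sampler $V\in\mathcal U(m')$
with $k'$ photons, any $n$ above a fixed polynomial in $m'$, and any level $j$,
one can compute an interferometer for that level whose output is converted
exactly into a sample of $q_{k',V}$ by a classical $\mathrm{poly}(n)$-time
decoder. Computing the interferometer takes time polynomial in $m_j$ and the
description of $V$.
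\end{enumerate}

By P3, an efficient classical sampler for levels of polynomial size would give
one for boson sampling, whatever the ratio of $m'$ to $k'$. This includes
approximate sampling, since a decoder cannot increase total variation distance.
Diluteness and P3 are asymptotic requirements, so we assume $n\ge4$. For smaller
$n$, a single level with one photon in $2^n$ modes, read out by position, is
enough.

\section{Label modes: universality, expressivity and hardness}\label{sec:main}

\subsection{The readout rule}

Fix a \emph{base} model with $m$ modes, $k$ photons and readout
$g:\Omega_m^k\to[2^n]$. We append modes $m,m+1,\dots$ and regard mode $m+x$ as
labelled by the string $x$.

\begin{definition}[Label-mode readout]
For $S\in\Omega_{m+2^n}^k$, set
\begin{equation}\label{eq:f}
 f(S)=\begin{cases}
 g(S), & \max S<m,\\
 \max S-m, & \max S\ge m.
 \end{cases}
\end{equation}
For $k\le M\le m+2^n$, let $\Qs(M)=\{f_\#q_{k,U}:U\in\mathcal U(M)\}$.
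\end{definition}

With $M=m+t$ modes, the second line of \eqref{eq:f} produces only strings below
$t$. Hence
\begin{equation}\label{eq:unlabelled}
 (f_\#q_{k,U})(x)=\frac1{Z(U)}\sum_{S\in g^{-1}(x)}|\Per U_{S,[k]}|^2
 \qquad\text{for } U\in\mathcal U(m+t),\ x\ge t.
\end{equation}

\begin{lemma}[Three interferometers]\label{lem:three}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item $\Qs(M)\subseteq\Qs(M')$ whenever $M\le M'$.
\item $\Qs(m+t)$ contains every distribution supported on $[t]$.
\item Suppose that $g$ is injective on $\Omega_h^k$, with an efficient inverse,
where $h\le\min(m,M)$. Then the $M$-mode model reproduces, after efficient
decoding, every boson sampler with $k'\le k$ photons and $m'\le h-k+k'$ modes.
If $h\ge2k$, this includes all samplers with at most $k$ modes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replace $U$ by $U\oplus I$. The old permanents are unchanged, and the new
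ones vanish because they contain a zero row.

(b) Given $p$ on $[t]$, choose a unitary whose first $k$ columns are the
orthonormal vectors
\[
 e_0,\ \dots,\ e_{k-2},\quad \sum_{x\in[t]}\sqrt{p(x)}\,e_{m+x}.
\]
The submatrix with rows $S$ has a zero column unless $S=[k-1]\cup\{m+x\}$ for
some $x\in[t]$. For this $S$ the permanent is $\sqrt{p(x)}$ and $f(S)=x$. So
$Z=1$ and the output distribution is $p$.

(c) Given $V\in\mathcal U(m')$, put $a=k-k'$ and $U=I_a\oplus V\oplus I$. The
permanent vanishes unless $S=[a]\cup(a+T)$ for some $T\in\Omega_{m'}^{k'}$, and
then it equals $\Per V_{T,[k']}$. Thus $T$ is distributed as $q_{k',V}$. Since
$S\subseteq[h]$, the output is $g(S)$, from which we recover $S$ and then $T$.
(On any other string, the decoder returns a fixed outcome.)
\end{proof}

\subsection{Achieving the MUH property}

We now take a base that simply prints its detection pattern, followed by a
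zero.

\begin{theorem}[Existence of an MUH tower]\label{thm:main}
There is an MUH tower with $\lfloor n^{1/3}\rfloor$ photons at every level, mode
numbers $n-1,\,n+1,\,n+3,\,\dots,\,n-1+2^n$, and a single readout computable in
time $\mathrm{poly}(n)$.
\end{theorem}

\begin{proof}
Take $m=n-1$, $k=\lfloor n^{1/3}\rfloor$ and $g(S)=2\sum_{i\in S}2^i$. The levels
are $\Qs(m+t)$ for $t=0,2,4,\dots,2^n$. They are dilute because $m\gg k^2$.

The levels are nested by Lemma~\ref{lem:three}(a). For even $t<2^n$, the point
mass at $t+1$ lies in $\Qs(m+t+2)$ by Lemma~\ref{lem:three}(b). It does not lie
in $\Qs(m+t)$ by \eqref{eq:unlabelled}, since $g$ takes only even values. This
proves P1. Property P2 is Lemma~\ref{lem:three}(b) with $t=2^n$. Property P3 is
Lemma~\ref{lem:three}(c) with $h=m\ge2k$, which covers every $m'$-mode sampler
once $n\ge(m')^3$.
\end{proof}

\subsection{Surjective readouts}

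In \cite{KCK}, the readouts are also surjective from the second level on. This
is not part of the MUH property, but it matters for training. A surjective
readout makes every point mass representable, so strictness needs a different
witness. Equation~\eqref{eq:unlabelled} supplies one for any base: up to scale,
its right-hand side depends on only $mk$ entries of $U$, however large $t$ is.

\begin{lemma}[Strictness for every base]\label{lem:strict}
If $d>2mk$ and $0\le t\le2^n-d$, then $\Qs(m+t)\subsetneq\Qs(m+t+d)$.
\end{lemma}

\begin{proof}
Let $B=\{t,\dots,t+d-1\}$ and define a homogeneous real polynomial map
\[
 P:\mathbb C^{m\times k}\cong\mathbb R^{2mk}\to\mathbb R^{B},\qquad
 P(A)_x=\sum_{S\in g^{-1}(x)}|\Per A_{S,[k]}|^2.
\]
Its image is closed under nonnegative scaling. By \eqref{eq:unlabelled}, it
therefore contains the restriction to $B$ of every member of $\Qs(m+t)$. If
$\Qs(m+t)$ contained all distributions supported on $B$, the image would contain
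$\mathbb R_{\ge0}^B$. But the image has measure zero, because
$2mk<d$.\footnote{This is the easy case of Sard's theorem. On a unit cube $P$ is
Lipschitz, so the image of the cube is covered by $L^{2mk}$ balls of radius
$O(1/L)$. Their total volume $O(L^{2mk-d})$ tends to $0$ as $L\to\infty$, and
countably many cubes cover the domain.} So some distribution supported on $B$
is missing from $\Qs(m+t)$, and parts (a) and (b) of Lemma~\ref{lem:three}
finish the proof.
\end{proof}

As the base readout we use the standard colexicographic rank
\cite[Sec.~7.2.1.3]{Knuth},
\[
 \rho(\{s_1<\dots<s_k\})=\binom{s_1}{1}+\dots+\binom{s_k}{k}.
\]
For every $M$ it is a bijection from $\Omega_M^k$ to $\bigl[\binom Mk\bigr]$. It
is inverted greedily in time $\mathrm{poly}(M)$: given $x$, take the largest
$s_k$ with $\binom{s_k}{k}\le x$, subtract, and repeat with $k-1$.

\begin{theorem}[MUH tower with surjective readouts]\label{thm:onto}
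There is an MUH tower with a fixed photon number $k<n$, mode numbers
$m_j\le j\cdot\mathrm{poly}(n)$ ending at $2^n+\mathrm{poly}(n)$, and a single
readout computable in time $\mathrm{poly}(n)$, such that:
\begin{enumerate}[label=(\roman*)]
\item at level $1$, the readout is an efficiently invertible bijection onto
$\bigl[\binom{m_1}{k}\bigr]$, and $2^{n-1}<\binom{m_1}{k}<2^n$;
\item at every later level, the readout is surjective and has an efficient right
inverse.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k=\lfloor n/(2\log_2n)\rfloor\ge1$, so that $n^{2k}\le2^n\le n^{4k}$. Let
$m$ be least with $\binom mk\ge2^n$. The bounds
$(M/k)^k\le\binom Mk\le(eM/k)^k$ give $kn^2/e\le m\le kn^4$. So $m$ is
polynomial in $n$, $m\gg k^2$ and $m>2k$. Let $d$ be the least power of two above
$2mk$, or $2^n$ if that is smaller. Take $g=\rho\bmod 2^n$ and
\[
 m_1=m-1,\qquad m_j=m+(j-1)d\quad(2\le j\le1+2^n/d).
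\]
Since $2^n>\binom{m-1}{k}=(1-k/m)\binom mk>2^{n-1}$, the readout at level $1$ is
$\rho$ itself, and (i) holds. At later levels $\rho^{-1}$ is a right inverse,
which gives (ii).

Level $1$ never outputs $2^n-1$, whereas level $2$ does so when $U$ is a
permutation that sends the photons to the modes $\rho^{-1}(2^n-1)$. Hence the
first inclusion given by Lemma~\ref{lem:three}(a) is strict. If there are
further levels, then $d>2mk$, and Lemma~\ref{lem:strict} completes P1. Property
P2 is Lemma~\ref{lem:three}(b) with $t=2^n$. Property P3 is
Lemma~\ref{lem:three}(c) with $h=m-1\ge2k$, as $k=\Omega(\sqrt n)$.
\end{proof}

\subsection{Relation to the sufficient conditions}

The proofs above do not use the conditions of \cite[Theorem~2]{KCK}. For
comparison, we restate them in our notation.

\begin{enumerate}[label=C\arabic*.,itemsep=0pt]
\item Level $1$ has more than $2^{n-1}$ and at most $2^n$ outcomes.
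\item Every later level has a surjective readout and at most $2^{n+1}$ outcomes.
\item Consecutive levels are linked by an efficient map $\iota_j$ of unitaries
and an injection $R_j$ of outcomes, with
$q_{k_{j+1},\iota_j(U)}=(R_j)_\#q_{k_j,U}$ and $f_{j+1}\circ R_j=f_j$.
\item The bare sampler at level $1$ is hard under the usual assumptions.
\item On the embedded copy of level $1$, each $f_j$ is injective, with an
efficient inverse and an efficiently recognizable image.
\item Some level $J$ can spread one photon arbitrarily over $2^n$ modes while
holding the rest in $k_J-1$ other modes. It reads these outcomes by a bijection
onto $[2^n]$ that is efficient in both directions.
\end{enumerate}

As observed in \cite{KCK}, they imply MUH without strictness. Indeed, C3 gives
$(f_{j+1})_\#q_{k_{j+1},\iota_j(U)}=(f_j)_\#q_{k_j,U}$. So the levels are nested,
and level $j$ reproduces $(f_1)_\#q_{k_1,U}$ after $j-1$ embeddings. Applying
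$f_1^{-1}$ from C5 recovers the hard distribution of C4, and C6 with amplitudes
$\sqrt{p(x)}$ gives universality. The substance of the result lies in existence
and strictness.

The tower of Theorem~\ref{thm:onto} meets all six conditions except for the
bound $2^{n+1}$ in C2. Parts (i) and (ii) give C1, C5 and surjectivity. Parts
(a), (b) and (c) of Lemma~\ref{lem:three} give C3, C6 and C4, with $R_j$ the
inclusion.

\begin{remark}[The bound $2^{n+1}$]
This bound plays no role in the implication, and the bleed-mode tower of
\cite{KCK} does not satisfy it either. If $k_J\ge2$, then C6 forces
$\binom{m_J}{k_J}\ge\binom{2^n+k_J-1}{k_J}\ge\binom{2^n+1}{2}>2^{n+1}$. If the
bound is wanted nonetheless, two levels suffice. Follow level $1$ of
Theorem~\ref{thm:onto} by one photon in $2^n$ modes, read out by position. Let
$R_1(S)=\{\rho(S)\}$, and give $\iota_1(U)$ the first column
$\sum_S\sqrt{q_{k,U}(S)}\,e_{\rho(S)}$. Brute force computes $\iota_1(U)$ in
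$2^{O(n)}$ arithmetic operations, which is polynomial in the size of that
matrix. With efficiency measured in this way, C1--C6 all hold, and the inclusion
is strict because level $1$ misses a string.
\end{remark}

\subsection{Efficient classical training}

An EBSBM is trained in \cite{KCK} by lifting the data through a right inverse of
the readout and fitting the bare sampler to the lifted data. The loss is
estimated classically by an algorithm that involves only the bare sampler. All
that this procedure needs from a tower is an efficient right inverse. For the
level of Theorem~\ref{thm:onto} with $m+t$ modes, a convenient one is
\[
 x\longmapsto\begin{cases}
 [k-1]\cup\{m+x\}, & x<t,\\
 \rho^{-1}(x), & x\ge t.
 \end{cases}
\]
The procedure therefore applies unchanged. At the last level, the lift of any
target is exactly the bare distribution built in Lemma~\ref{lem:three}(b), so it
can be fitted without error.

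\section{Discussion and open problems}\label{sec:discussion}

Appending labelled vacuum modes to a boson sampler is enough to obtain a
strictly monotonic, exactly universal and hard tower. The readout is given by a
formula, where the earlier strictness proof needed a nonconstructive choice at
each level. The last level is also smaller: the tower of \cite[Lemma~3]{KCK}
ends with about $2^n$ photons, and so needs more than $4^n$ modes to remain
dilute.

The count in Lemma~\ref{lem:strict}, applied to all modes and all strings, shows
that a universal EBSBM with $k$ photons needs at least $2^n/(2k)$ modes. Our
towers use about $2k$ times as many, and we do not know whether an efficient
readout can close this gap. We also do not know an explicit surjective readout
for which every single added mode gives a strict increase. Finally, as in
\cite{KCK}, hardness is a worst-case statement about the represented
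distributions. Whether training reaches the hard ones is a separate question.

\begin{thebibliography}{99}

\bibitem{AA}
S.~Aaronson and A.~Arkhipov.
The computational complexity of linear optics.
\emph{Theory of Computing} 9:143--252, 2013. arXiv:1011.3245.

\bibitem{FH}
Y.~Freund and D.~Haussler.
Unsupervised learning of distributions on binary vectors using two layer
networks.
In \emph{Advances in Neural Information Processing Systems 4}, 1991.

\bibitem{Gottlieb}
F.~Gottlieb, C.~Faraji, R.~Mezher, B.~Ventura, S.~Mansfield and A.~Salavrakos.
Efficient training of photonic quantum generative models.
arXiv:2603.08793, 2026.

\bibitem{Knuth}
D.~E.~Knuth.
\emph{The Art of Computer Programming, Volume 4A}.
Addison-Wesley, 2011.

\bibitem{GBBM}
Z.~Kolarovszki, B.~Bak\'o, M.~Oszmaniec, C.~Oh and Z.~Zimbor\'as.
Generative modeling with Gaussian Boson Sampling: classically trainable Bosonic
Born Machines.
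arXiv:2603.11195, 2026.

\bibitem{KCK}
A.~Kurkin, U.~Chabaud, Z.~Kolarovszki, B.~Bak\'o, Z.~Zimbor\'as and V.~Dunjko.
Universality of classically trainable, quantum-deployed boson-sampling
generative models.
arXiv:2603.11014, 2026.

\bibitem{IQP}
A.~Kurkin, K.~Shen, S.~Pielawa, H.~Wang and V.~Dunjko.
Universality and kernel-adaptive training for classically trained,
quantum-deployed generative models.
arXiv:2510.08476, 2025.

\bibitem{LB}
N.~Le~Roux and Y.~Bengio.
Representational power of restricted Boltzmann machines and deep belief
networks.
\emph{Neural Computation} 20:1631--1649, 2008.

\bibitem{RAB}
E.~Recio-Armengol, S.~Ahmed and J.~Bowles.
Train on classical, deploy on quantum: scaling generative quantum machine
learning to a thousand qubits.
arXiv:2503.02934, 2025.

\bibitem{Rubio}
J.~P.~Rubio~P\'erez, Z.~Kolarovszki, B.~Bak\'o, Z.~Zimbor\'as and M.~Oszmaniec.
Efficient classical training of bosonic Born machines beyond binary outputs.
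arXiv:2612.16784, 2026.

\end{thebibliography}

\end{document}
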